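# THE PRICE OF AVERAGING IN SIMULATED ANNEALING FOR NOISY OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Simulated annealing can treat a noisy objective function by comparing fresh sample means or by averaging all past observations. We determine the worst-case simulation cost of both approaches on finite problems with independent sub-Gaussian observations and a lazy, reversible candidate distribution. Suppose that the noiseless method, at a fixed temperature, reaches a good solution in expected time at most $\tau$ from every start, and that a logarithmic measure of problem size is at most $(\log\tau)^2$. At that temperature and up to logarithmic factors, the best constant sample size costs $\tau^{3/2}$ observations without averaging and $\tau^2$ with averaging. Simulating each solution only when it is first encountered costs $\tau$, which no method can improve. Our upper bounds on the search time hold for all problem sizes and all nonincreasing cooling schedules.

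## 1 INTRODUCTION

We study the problem

$$\max_{\theta\in\Theta} f(\theta)=\mathbb E[Y(\theta)], \tag{1}$$

where $\Theta$ is finite, possibly enormous, and $f(\theta)$ is accessible only through simulated copies of $Y(\theta)$. Simulated annealing (SA) is attractive because it may find a good solution after seeing a small part of $\Theta$. We ask how many observations are needed to preserve this ability under noise.

Convergence of noisy SA was established by Gelfand and Mitter (1989) and Gutjahr and Pflug (1996) for increasingly accurate estimates, and by Fox and Heine (1995) for running averages. Bouttier and Gavra (2019) obtained rates with growing sample sizes. Shah (2020) bounded the regret of a variant that combines averaging with additional exploration.

Our starting point is the pair of algorithms of Prudius and Andradóttir (2005); see also Prudius and Andradóttir (2012). Their Algorithm 1 bases each move on $K$ fresh observations at each of two solutions. Their Algorithm 2 bases it on all observations collected so far, adding $K_n(\theta)$ in iteration $n$. Both converge because every solution is eventually visited infinitely often, and this does not indicate which is preferable. The authors left the choice of $K_n(\theta)$ open, and an experiment led them to suggest that it should decrease.

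We compare the two algorithms and identify a nearly optimal choice of $K_n(\theta)$. Let $\tau$ bound the expected time, from any start, that noiseless SA at temperature $T$ needs to reach a given objective value. Let $\sigma\ge T$ bound the noise level, and put $r=\sigma^2/T^2$. The table shows the worst-case cost of returning a solution within $T$ of that value. It holds up to powers of $\log\tau$, under the assumptions of Section 2 and the restriction on problem size in Theorem 6.

| Method | Sample size | Total observations |
|---|---|---|
| Algorithm 1, constant sample size | $r\tau^{1/2}$ | $r\tau^{3/2}$ |
| Algorithm 2, constant sample size | $r\tau$ | $r\tau^{2}$ |
| Algorithm 2, sampling at the first encounter only | $r$ | $r\tau$ |

Each row has matching upper and lower bounds, and the last lower bound applies to every procedure. The second row is our main finding: averaging gives more accurate estimates, yet can make the search much slower. On a flat valley in a lattice of large fixed dimension, it creates a drift away from the optimum that Algorithm 1 does not have. This also happens under logarithmic cooling, and under every rule that revises an estimate with sample sizes in fixed proportion to the first one.

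Several ingredients have precedents. Nicholls, Fox, and Watt (2012) coupled the fresh-sample Metropolis chain to an exact chain for order $K$ steps, which suggests taking $K$ as large as the run length. General perturbation bounds likewise multiply a one-step error by a time scale (Rudolf, Smith, and Quiroz 2024). Square-root improvements for stationary distributions appear in Birrell and Rey-Bellet (2020) and Lin, Liu, and Smith (2023). Our Lemma 2 is in that spirit, but concerns hitting times of non-Markovian searches.

The upper bound in the third row is an application of the comparison principle of Holley and Stroock (1987). Belloni et al. (2015) anneal a fixed approximation of a noisy convex function, and retaining an estimate to preserve reversibility is also the idea of pseudo-marginal sampling (Andrieu and Roberts 2009). Our examples are ratchets (Reimann 2002), and the one for averaging resembles an excited random walk (Benjamini and Wilson 2003). To our knowledge, the exponents $3/2$ and $2$ and the drift caused by averaging are new.

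Sections 2 and 3 treat the two algorithms. Section 4 gives the sampling rule and compares the costs. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 SIMULATED ANNEALING WITHOUT AVERAGING

Fix a number $N\ge1$ of iterations. The following conditions are in force throughout.

**Assumption 1** *The set $\Theta$ is finite. The observations $Y_i(\theta)$, $i\ge1$, $\theta\in\Theta$, are independent, $Y_i(\theta)$ is distributed as $Y(\theta)$, and $\mathbb E e^{t(Y(\theta)-f(\theta))}\le e^{\sigma^2t^2/2}$ for all real $t$.*

**Assumption 2** *The candidate matrix $Q$ is irreducible and reversible with respect to a probability vector $\nu$, and $Q(\theta,\theta)\ge1/2$ for all $\theta$.*

**Assumption 3** *The temperatures satisfy $T_0\ge T_1\ge\dots\ge T_{N-1}=T>0$.*

The noise distribution may be unknown and may vary with $\theta$. The last condition in Assumption 2 can be arranged by using $(I+Q)/2$, which doubles the noiseless hitting times. Write $[x]^+=\max\{x,0\}$.

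### Algorithm 1

**Parameters:** $Q,\{T_n\},K$.

**Step 0:** Start at $\theta_0$, with $n=0$ and no observations.

**Step 1:** Draw a candidate $\theta_n'$ from $Q(\theta_n,\cdot)$.

**Step 2:** Take $K$ new observations at each $\theta$ in the set $\{\theta_n,\theta_n'\}$, and call their mean $\hat f_n(\theta)$.

**Step 3:** Draw an independent uniform $U_n$ on $[0,1]$. Put $\theta_{n+1}=\theta_n'$ if

$$U_n\le G_n=\exp\big(-[\hat f_n(\theta_n)-\hat f_n(\theta_n')]^+/T_n\big),$$

and put $\theta_{n+1}=\theta_n$ otherwise.

**Step 4:** Increase $n$ by one. Let $\theta_n^*$ be a simulated solution whose observations to date have the largest mean. Return to Step 1.

Fix a level $v$ such that the target $A=\{\theta:f(\theta)\ge v\}$ is nonempty and does not contain $\theta_0$. The algorithms do not use $v$. Let

$$\mathcal M=\{\theta_0,\dots,\theta_N\notin A\},\qquad p_N=\mathbb P(\mathcal M),$$

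and let $p_N^0$ be the same probability for noiseless SA.

Let $H_n$ be the largest expected hitting time of $A$, over all starting points, for noiseless SA held at temperature $T_n$. Let $\tau$ be any upper bound on the harmonic mean of $H_0,\dots,H_{N-1}$. Thus $\tau\ge1$ and $\sum_{n<N}1/H_n\ge N/\tau$. Finally, set

$$r=\frac{\sigma^2}{T^2},\qquad \epsilon=\sqrt{\frac rK},\qquad \Lambda=\log\frac1{\nu(\theta_0)}+\frac{\max f-\min f}{T}.$$

For symmetric $Q$, the first term of $\Lambda$ is $\log|\Theta|$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Theorem 1** *Under Assumptions 1 through 3, Algorithm 1 satisfies*

$$p_N\le\exp\Big(\frac\Lambda4-\frac{e^{-\epsilon}N}{2\tau}+6\epsilon^4N\Big).$$

*In particular, if $K\ge8r\sqrt\tau$, then $p_N\le\exp((\Lambda-N/\tau)/4)$.*

Thus a sample size of order $r\sqrt\tau$ lets Algorithm 1 reach the target in order $\tau(\Lambda+1)$ iterations. The next result, proved in Section 5, shows that the square root is sharp.

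**Theorem 2** *There are absolute constants $c,C$ with the following property. For all $m,K\ge1$, all $\sigma>0$, and every constant temperature $T$, there is a problem satisfying Assumptions 1 and 2, with $3m+2$ solutions, $v=\max f$, and $\tau=300m^2$, on which Algorithm 1 simulates the optimal solution within $N$ iterations with probability at most*

$$C(1+N/m^2)\exp(-cm\min\{\epsilon^2,1\}).$$

We need two lemmas. Given numbers $a_n(x,y)\in(0,1]$ for $x\ne y$, the *$a$-chain* is the Markov chain that starts at $\theta_0$, draws candidates from $Q$, and accepts them with probabilities $a_n(x,y)$. Let $q_N$ be its probability of avoiding $A$ through time $N$.

**Lemma 1** *Suppose that $g:\Theta\to\mathbb R$ satisfies $|g-f|\le bT$, and that for some $\kappa>0$, all $n<N$, and all $x\ne y$,*

$$e^{g(x)/T_n}a_n(x,y)=e^{g(y)/T_n}a_n(y,x)\ge\kappa e^{\min\{g(x),g(y)\}/T_n}.$$

*Then $q_N\le\exp(\Lambda/2+b-\kappa e^{-2b}N/\tau)$. In particular, $p_N^0\le\exp(\Lambda/2-N/\tau)$.*

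**Proof.** Put $\pi_n(x)=\nu(x)e^{(g(x)-\min g)/T_n}$. The transition matrix of iteration $n$, restricted to $\Theta\setminus A$, has nonnegative entries and is self-adjoint with respect to $\pi_n$. Its norm is therefore its largest eigenvalue $1-\lambda_n$, where

$$\lambda_n=\min_{u\ne0,\ u|_A=0}\frac{\frac12\sum_{x\ne y}\pi_n(x)Q(x,y)a_n(x,y)(u(x)-u(y))^2}{\sum_x\pi_n(x)u(x)^2}.$$

Let $\lambda_n^0$ be the corresponding quantity for noiseless SA. Started from a normalized nonnegative left Perron eigenvector, the noiseless chain at temperature $T_n$ has a geometric hitting time with mean $1/\lambda_n^0$. Hence $\lambda_n^0\ge1/H_n$. Comparing the two quotients term by term gives $\lambda_n\ge\kappa e^{-2b}/H_n$.

Let $\mu_n(x)$ be the probability that the $a$-chain is at $x$ at time $n$ and has avoided $A$. Write $\|\mu\|_n^2=\sum_x\mu(x)^2/\pi_n(x)$. Then $\|\mu_{n+1}\|_n\le(1-\lambda_n)\|\mu_n\|_n$, and the norms are nonincreasing in $n$ by Assumption 3. By the Cauchy–Schwarz inequality,

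$$q_N\le\Big(\sum_x\pi_{N-1}(x)\Big)^{1/2}\nu(\theta_0)^{-1/2}\prod_{n<N}(1-\lambda_n)\le\exp\Big(\frac\Lambda2+b-\sum_{n<N}\lambda_n\Big).\qquad\blacksquare$$

The next lemma shows that errors in the acceptance probabilities enter only through their squares, even when they depend on the whole history.

**Lemma 2** *Consider a search that draws candidates from $Q$ and accepts when $U_n\le G_n$. Suppose that $G_n$ and $Z_n\ge0$ are determined before $U_n$ is drawn, and that*

$$|\log G_n-\log a_n(\theta_n,\theta_n')|\le Z_n\quad\text{whenever }\theta_n'\ne\theta_n.$$

*Then $\mathbb E\big[1_{\mathcal M}\exp(-6\sum_{n<N}Z_n^2)\big]\le\sqrt{q_N}$.*

**Proof.** Let $P_n$ be the transition matrix of the $a$-chain. Let $V_n(x)$ be the square root of the probability that this chain, started at $x$ at time $n$, avoids $A$ at times $n,\dots,N$. Fix $x\notin A$, so that $V_n(x)>0$, and put $u(y)=V_{n+1}(y)/V_n(x)$. Then $\sum_yP_n(x,y)u(y)^2=1$.

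Suppose that $\theta_n=x$ and $\theta_n'=y\ne x$. Write $a=a_n(x,y)$ and $\eta=e^{Z_n}-1$, so that $|G_n-a|\le a\eta$. Define

$$R_y=a\,\frac{1+u(y)^2}2+(1-a)\frac{1+u(x)^2}2+\frac{(u(x)-1)^2}2\ \ge\ \frac12.$$

We have

$$\eta|u(y)-u(x)|\le\eta^2+\tfrac12(u(y)-1)^2+\tfrac12(u(x)-1)^2$$

and $t+(t-1)^2/2=(1+t^2)/2$. Consequently,

$$G_nu(y)+(1-G_n)u(x)\le R_y+\eta^2\le R_y(1+2\eta^2)\le R_ye^{6Z_n^2}.$$

For the last step, use $\eta\le(e-1)Z_n$ when $Z_n\le1$, and $1+2\eta^2\le2e^{2Z_n}$ otherwise.

Given the history before iteration $n$, the conditional mean of $e^{-6Z_n^2}u(\theta_{n+1})$ is thus at most

$$Q(x,x)u(x)+\sum_{y\ne x}Q(x,y)R_y=1+\tfrac12(1-2Q(x,x))(u(x)-1)^2\le1.$$

Hence $1_{\{\theta_0,\dots,\theta_n\notin A\}}V_n(\theta_n)\exp(-6\sum_{k<n}Z_k^2)$ is a supermartingale. Compare its means at times $0$ and $N$. $\blacksquare$

**Proof of Theorem 1.** Fix $n$ and $x\ne y$. Put $\Delta=(f(y)-f(x))/T_n$ and write $(\hat f_n(y)-\hat f_n(x))/T_n=\Delta+W$. The current solutions form a Markov chain with acceptance probabilities

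$$\tilde a_n(x,y)=\mathbb E\phi(W),\qquad \phi(t)=\min\{1,e^{\Delta+t}\}.$$

Since $\phi$ is nondecreasing, $\phi(W)$ and $e^{-W}$ have nonpositive covariance. Therefore

$$e^\Delta\tilde a_n(y,x)=\mathbb E[e^{-W}\phi(W)]\le\mathbb E[e^{-W}]\,\tilde a_n(x,y)\le e^{\epsilon^2}\tilde a_n(x,y). \tag{2}$$

Also, $\mathbb E[-W]^+=\mathbb E|W|/2\le\epsilon$, so Jensen's inequality gives $\tilde a_n(x,y)\ge e^{-\epsilon}\min\{1,e^\Delta\}$.

Define $a_n(x,y)=\min\{\tilde a_n(x,y),e^\Delta\tilde a_n(y,x)\}$. Lemma 1 applies with $g=f$, $b=0$, and $\kappa=e^{-\epsilon}$. Inequality (2), with $x$ and $y$ exchanged, gives $a_n\le\tilde a_n\le e^{\epsilon^2}a_n$. Applying Lemma 2 to the $\tilde a$-chain with $Z_n=\epsilon^2$ proves the first claim. If $K\ge8r\sqrt\tau$, then $e^{-\epsilon}/2\ge0.35$ and $6\epsilon^4\le0.1/\tau$, which proves the second. $\blacksquare$

## 3 SIMULATED ANNEALING WITH AVERAGING

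### Algorithm 2

**Parameters:** $Q,\{T_n\},\{K_n\}$.

**Steps 0, 1, 3, and 4:** As in Algorithm 1.

**Step 2:** Take $K_n(\theta)$ new observations at each $\theta$ in the set $\{\theta_n,\theta_n'\}$. Let $\hat f_n(\theta)$ be the mean of all observations ever taken at $\theta$.

The current solutions no longer form a Markov chain. We begin with constant sample sizes.

**Theorem 3** *Under Assumptions 1 through 3, Algorithm 2 with $K_n(\theta)\equiv K$ has the following properties.*

*(a) If $K\ge192r$, then $p_N\le(p_N^0)^{1/4}e^{96\epsilon^2N}$. In particular, if $K\ge768r\tau$, then $p_N\le\exp((\Lambda-N/\tau)/8)$.*

*(b) If $K\ge48r(1+\log N)$, then $p_N\le(p_N^0)^{1/4}e^{|\Theta|/4}$.*

**Proof.** Divide the observations at $\theta$ into consecutive batches of size $K$. Let $T\zeta_j(\theta)$ be the error of the $j$th batch mean, and put $\bar\zeta_j=(\zeta_1+\dots+\zeta_j)/j$. Apply Lemma 2 with the noiseless acceptance probabilities and

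$$Z_n=\frac{|\hat f_n(\theta_n)-f(\theta_n)|+|\hat f_n(\theta_n')-f(\theta_n')|}{T}\,1_{\{\theta_n'\ne\theta_n\}}.$$

The Cauchy–Schwarz inequality gives

$$p_N\le(p_N^0)^{1/4}\Big(\mathbb E\exp\Big(6\sum_{n<N}Z_n^2\Big)\Big)^{1/2}. \tag{3}$$

Let $J(\theta)\le N$ be the number of batches taken at $\theta$. Each running mean is used in one iteration only. Hardy's inequality, applied to each sample path, then yields

$$\sum_{n<N}Z_n^2\le2\sum_\theta\sum_{j\le J(\theta)}\bar\zeta_j(\theta)^2\le8\sum_\theta\sum_{j\le J(\theta)}\zeta_j(\theta)^2. \tag{4}$$

If $\mathbb Ee^{t\zeta}\le e^{\epsilon^2t^2/2}$ for all $t$, then integrating over a centered normal $t$ with variance $2s$ gives

$$\mathbb Ee^{s\zeta^2}\le(1-2s\epsilon^2)^{-1/2}\le e^{2s\epsilon^2}\quad\text{for }0\le s\epsilon^2\le1/4. \tag{5}$$

The last sum in (4) contains at most $2N$ batches. Each satisfies (5) conditionally on everything that happened before it was taken. With $s=48$, the expectation in (3) is at most $e^{192\epsilon^2N}$. Together with Lemma 1, this proves (a).

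For (b), extend the middle sum in (4) to all $j\le N$, which makes the terms for different $\theta$ independent. Put $h=\sum_{j\le N}1/j\le1+\log N$. Convexity and (5), applied to $\sqrt j\,\bar\zeta_j$, give

$$\mathbb E\exp\Big(12\sum_{j\le N}\bar\zeta_j^2\Big)\le\sum_{j\le N}\frac1{jh}\,\mathbb E\exp(12hj\bar\zeta_j^2)\le e^{24h\epsilon^2}\le e^{1/2}.$$

Multiply over $\theta$ and use (3). $\blacksquare$

Part (b) shows when averaging helps. On the problem of Theorem 2, with $r\ge1$ and a suitable $K$ of order $r\log m$, Algorithm 2 needs $O(m^3)$ iterations, whereas Algorithm 1 needs at least $\exp(cm/\log m)$ for large $m$. However, part (b) gives a useful general guarantee only for runs longer than the number of solutions. Part (a) has no such restriction, but asks for a much larger sample size than Theorem 1. We next show that this is unavoidable.

A *visit rule* is a sequence of integers $k_1=K\ge1$ and $k_2,k_3,\ldots\ge0$. It takes $k_j$ observations at $\theta$ in the $j$th iteration in which $\theta$ is the current or candidate solution. Define

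$$\rho_j=\frac{k_1}{k_1+\dots+k_j},\qquad\gamma=\sum_{j\ge2}2^{1-j}\Gamma(\rho_j),$$

where

$$\Gamma(\rho)=\big(\sqrt{\rho+4}+\sqrt\rho\big)-\big(\sqrt{4\rho+1}+1\big).$$

The squares of the two terms in parentheses differ by

$$2(1-\rho)\Big(1-\frac{1+\rho}{\sqrt{4\rho+1}+\sqrt{4\rho+\rho^2}}\Big),$$

which is positive for $0<\rho<1$ and zero for $\rho=1$. Thus $\gamma>0$ unless $k_2=k_3=\dots=0$. Note that $\gamma$ depends only on the proportions $k_j/k_1$.

**Theorem 4** *For every $\gamma_0>0$ and $\omega\ge1$, there are $d,m_0,c,C$ with the following property. Take a visit rule with $\gamma\ge\gamma_0$, any $\sigma>0$, and integers $m\ge m_0$ and $N\le m^\omega$. Let $T_n$ be constant, or proportional to $1/\log(n+n_0)$ with $n_0\ge3$. Then there is a problem on a $(d+1)$-dimensional lattice torus, satisfying Assumptions 1 and 2, with $v=\max f$, $\tau=2m^2$, and $\Lambda=(d+1)\log(2m+1)+2$, such that:*

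*(a) Algorithm 2 simulates an optimal solution within $N$ iterations with probability at most*

$$C(1+N/m^2)\exp\big(-cm\min\{\epsilon,m^{-1/2}\}\big)+1/m.$$

*(b) Algorithm 1, with any sample size, satisfies $p_N\le\exp((\Lambda-N/\tau)/2)$.*

The proof is in Section 5. As an illustration, fix $r$ and let the constant sample size be at most $\tau^{0.99}$. For any prescribed power of $\tau$, there are problems of fixed dimension on which Algorithm 2 misses the optimum for that many iterations, with probability tending to one. On the same problems, Algorithm 1 with $K=1$ reaches it in $O(\tau\log\tau)$ iterations.

The reason is the following. On a plateau, a move is rejected with probability roughly proportional to the standard deviation of the estimated difference. With fresh samples, this standard deviation is the same for a move and its reverse. With averaging, the current solution usually has more observations than a newly encountered candidate. If the two have different variances, the symmetry fails at order $\epsilon$. By (2), Algorithm 1 violates detailed balance only at order $\epsilon^2$, on any problem.

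## 4 CHOOSING THE SAMPLE SIZES

Only one kind of visit rule has $\gamma=0$. We call it the *first-visit rule*:

$$K_n(\theta)=\begin{cases}K&\text{if }\theta\text{ has not been simulated before iteration }n,\\0&\text{otherwise.}\end{cases}$$

It is needed only for $n<N$, so one can switch afterwards to a rule that ensures convergence in the limit.

For the analysis, let $\bar Y_k(\theta)$ be the mean of the first $k$ observations at $\theta$. Apply the maximal inequality to the supermartingales $\exp(tk(\bar Y_k-f)-k\sigma^2t^2/2)$ with $t=\pm bT/\sigma^2$. This gives

$$\mathbb P\Big(\sup_{k\ge K}|\bar Y_k(\theta)-f(\theta)|>bT\Big)\le2e^{-b^2/(2\epsilon^2)}. \tag{6}$$

At most $N+1$ solutions are simulated, and the observations at each are independent of the history preceding its first simulation. Hence the probability that any simulated solution suffers the event in (6) is at most $N+1$ times the right side. Taking $b=1/2$, we obtain for Algorithm 1 and for every visit rule

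$$\mathbb P(f(\theta_N^*)<v-T)\le p_N+2(N+1)e^{-1/(8\epsilon^2)}. \tag{7}$$

**Theorem 5** *Under Assumptions 1 through 3, Algorithm 2 with the first-visit rule satisfies, for every $b>0$,*

$$p_N\le2(N+1)e^{-b^2/(2\epsilon^2)}+\exp\big(\Lambda/2+b-e^{-2b}N/\tau\big).$$

**Proof.** Let $g(\theta)$ be the point of $[f(\theta)-bT,f(\theta)+bT]$ nearest to $\bar Y_K(\theta)$. Run noiseless SA on $g$ with the same random numbers as the algorithm. The two searches agree until a solution with $g(\theta)\ne\bar Y_K(\theta)$ is simulated, and the first term bounds the probability of this event. Conditionally on all observations, Lemma 1 applies to the search on $g$ with $\kappa=1$. $\blacksquare$

We can now compare the methods. Fix $\sigma\ge T>0$ and use the constant schedule $T$. Let $\mathcal C(\tau)$ consist of all problems, each with its start and target, that satisfy Assumptions 1 and 2, $H_0\le\tau$, and $\Lambda\le(\log\tau)^2$.

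The *cost* of a method is the least $B$ with the following property. For some choice of $K$ and $N$, depending only on $\tau,\sigma,T$, the method uses at most $B$ observations and achieves $\mathbb P(f(\theta_N^*)\ge v-T)\ge2/3$ on every problem in $\mathcal C(\tau)$.

**Theorem 6** *There are absolute constants $c,C$ such that, for every $r\ge1$ and all sufficiently large $\tau$ (depending on $r$), the cost lies between $cr\tau^\chi$ and $Cr\tau^\chi(\log\tau)^3$, where*

- *$\chi=3/2$ for Algorithm 1;*
- *$\chi=2$ for Algorithm 2 with a constant sample size;*
- *$\chi=1$ for Algorithm 2 with the first-visit rule.*

*Moreover, every procedure that learns $f$ only from observations needs a budget of at least $cr\tau$ to meet the same requirement.*

**Proof of the upper bounds.** Take $N=\lceil C\tau(\log\tau)^2\rceil$. In the three cases, take $K=\lceil8r\sqrt\tau\rceil$, $K=\lceil768r\tau\rceil$, and $K=\lceil16r\log\tau\rceil$, respectively. Combine (7) with Theorem 1, Theorem 3(a), and Theorem 5 with $b=1/2$. At most $2NK$ observations are used. $\blacksquare$

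## 5 THREE EXAMPLES

The first two examples produce a small drift away from the optimum. The following lemma turns such a drift into a lower bound.

**Lemma 3** *Let $\beta,s,\ell>0$, and let $\{\xi_j\}$ be an adapted process with $\xi_0\le0$. Suppose that its increments are bounded in absolute value by $1/(2\beta)$, have conditional second moment at most $s$, and have conditional mean at most $-\beta s$ whenever $0<\xi_j<\ell$. Then*

$$\mathbb P\Big(\max_{j\le M}\xi_j\ge\ell\Big)\le5(1+Ms/\ell^2)e^{-\beta\ell/2}.$$

**Proof.** Let $V(x)=\cosh(\beta[x]^+)$. For $|z|\le1/(2\beta)$, Taylor's formula gives

$$V(x+z)\le V(x)+V'(x)z+\beta^2V(x)z^2.$$

Until $\ell$ is reached, the conditional mean increment of $V(\xi_j)$ is therefore at most $\beta^2s(\cosh-\sinh)(\beta[\xi_j]^+)\le\beta^2s$. Optional stopping bounds the probability by $(1+Ms\beta^2)/\cosh(\beta\ell)$. Now use $2x^2e^{-x/2}\le5$ with $x=\beta\ell$. $\blacksquare$

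### 5.1 A Sawtooth

**Proof of Theorem 2.** Let $\Theta=\{0,\dots,3m+1\}$ and $\theta_0=0$. Let $Q$ propose each adjacent point with probability $1/4$ and hold otherwise. For $x\le3m$, let $f(x)/T$ equal $0,-2,-1$ when $x\equiv0,1,2\pmod3$, respectively, and let $f(3m+1)=2T$. By the hitting-time formula for birth and death chains, the noiseless expected time from $x$ to $x+1$ is at most $4e^2(x+1)$. These times sum to at most $300m^2$.

Let the noise be normal with standard deviation $\alpha T\sqrt K\le\sigma$, where $\alpha=\min\{\epsilon,\alpha_0\}$ and $\alpha_0$ is a small absolute constant. A proposal that changes $f$ by $\Delta T$ is accepted with probability $\psi(\Delta)=\mathbb E\min\{1,e^{\Delta+W}\}$, where $W$ is centered normal with variance $2\alpha^2$. For $\Delta\in\{1,2\}$, normal tail bounds give, as $\alpha\to0$,

$$\psi(\Delta)=1-o(\alpha^2),\qquad\psi(-\Delta)=e^{-\Delta+\alpha^2}-o(\alpha^2).$$

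Let $P_x^\pm$ be the probability of moving from $x$ to $x\pm1$. For $0<x<3m$, these probabilities are periodic and bounded below. The product of $P_x^-/P_x^+$ over a period is

$$e^{3\lambda}=\frac{\psi(2)\psi(-1)^2}{\psi(-2)\psi(1)^2}=e^{\alpha^2+o(\alpha^2)}.$$

Define $\delta_0=1$, $\delta_x=\delta_{x-1}e^{-\lambda}P_x^-/P_x^+$, and $y(x)=\sum_{i<x}\delta_i$. The $\delta_x$ are periodic and lie between two positive absolute constants. At each $0<x<3m$, the mean increment of $y(\theta_n)$ is

$$P_x^+\delta_x-P_x^-\delta_{x-1}=-P_x^+\delta_x(e^\lambda-1)\le-c\alpha^2.$$

Stop the chain at $3m$, which it must reach before the optimum can be proposed. Lemma 3 applies to $y(\theta_n)$ with $s$ constant, $\beta=c\alpha^2$, $\ell=y(3m)\ge cm$, and $M=N$. $\blacksquare$

### 5.2 A Flat Valley

**Proof of Theorem 4.** Let $\Theta=\{-m,\dots,m\}^{d+1}$, with addition modulo $2m+1$, and start at the origin. Write $\theta=(x,z)$, where $x$ is the first coordinate, and call $z$ the *tail* of $\theta$. With probability $1/2$, the candidate is the current solution. Otherwise every coordinate changes by an independent uniform sign, and we call the iteration a *trial*.

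Let $f=2T$ where $|x|=m$, and $f=0$ elsewhere. Until it reaches $\pm m$, the first coordinate of noiseless SA is a lazy simple random walk. This gives the stated values of $\tau$ and $\Lambda$. Let the noise be normal with standard deviation

$$\alpha T\sqrt K\,(|x|\bmod3)\le\sigma,\qquad\text{where }\alpha=\min\{\epsilon/2,m^{-1/2}\}.$$

For Algorithm 1, the acceptance probabilities between nonoptimal solutions are symmetric, because the noise is symmetric. Every acceptance probability from a nonoptimal solution is at least $1/2$. Moves from optimal solutions do not affect $p_N$, so we may redefine them to satisfy detailed balance. Lemma 1 with $g=f$ and $\kappa=1/2$ proves (b).

We prove (a) in four steps. All $o(\cdot)$ terms refer to $m\to\infty$ with $\gamma_0,\omega,d$ fixed, and are uniform in everything else.

*Step 1: Reductions.* Put $L=\log m$, and modify Algorithm 2 by clipping every estimation error to $[-\alpha LT,\alpha LT]$. By (6), with $2\alpha$ in place of $\epsilon$, this changes the first $N$ iterations with probability at most $2(N+1)e^{-L^2/8}\le1/m$. We study the modified algorithm. A trial between nonoptimal solutions can now be rejected only if its uniform variable exceeds $e^{-2\alpha L}$. This event has probability at most $2\alpha L$.

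Continue the schedule by setting $T_n=T$ for $n\ge N$. For large $m$, both kinds of schedule satisfy

$$T_n\le(\omega+1)T,\qquad T_n/T_{n+k}\le1+k/n\qquad(n\ge m/2,\ k\ge0). \tag{8}$$

Divide the run into *windows*, ending at every $w$th trial, where $w=\lceil m^{1/4}\rceil$. Let $x_j$ be the first coordinate at the start of window $j$, with $x_0=0$. Stop as soon as $|x_j|\ge m-w$. No optimal solution is proposed before then. Only the first $M=\lceil N/w\rceil$ windows matter.

In a window, let $D_t=\pm1$ be the change in the first coordinate proposed at trial $t$, and let $I_t$ indicate that the trial is rejected. The displacement over the window is $D=\sum_{t\le w}D_t(1-I_t)$. Here and in the next two steps, expectations are conditional on the history before the window. We have

$$|D|\le w,\qquad\mathbb ED^2\le2w+2w\sum_{t\le w}\mathbb EI_t\le2w+4w^2\alpha L\le3w. \tag{9}$$

*Step 2: Comparison with a free walk.* Consider a window that starts in iteration $n$ with $m/2<x_j<m-w$. Necessarily $n>m/2$. Put $\alpha'=\alpha T/T_n$, which lies in $[\alpha/(\omega+1),\alpha]$ by (8).

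Let $S_0,\dots,S_w$ be the walk that starts at the current solution and accepts every trial. Construct it from the same proposed increments, holding iterations, and observation sequences as the algorithm. Compute clipped running means along this walk by the visit rule. Let $R_t$ indicate that the uniform variable of trial $t$ would reject the move from $S_{t-1}$ to $S_t$, using these means and the temperature $T_n$.

If no earlier trial in the window has been rejected, then $I_t$ and $R_t$ use the same estimates and differ only through the temperature. A window lasts $2w$ iterations on average, so (8) bounds the probability of such a discrepancy by $4\alpha Lw/n$. Any other discrepancy requires the uniform variables of trial $t$ and of an earlier trial both to exceed $e^{-2\alpha L}$. Therefore

$$\mathbb E|I_t-R_t|\le4\alpha Lw/n+w(2\alpha L)^2=o(\alpha),$$

and

$$\mathbb ED=-\sum_{t\le w}\mathbb E[D_tR_t]+o(w\alpha). \tag{10}$$

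*Step 3: The drift.* Let $O$ consist of the tails of $S_0$ and of all solutions simulated before the window. Then $|O|\le N+w+1\le m^{\omega+1}$. Call trial $t$

- *old* if the tail of $S_{t-1}$ or of $S_t$ belongs to $O$;
- *repeated* if it is not old and one of these two tails occurs at an earlier index of the free walk;
- *fresh* otherwise.

This classification depends only on the increments of the tail. It is independent of the $D_t$, the holding iterations, the uniform variables, and the unused observations.

After $u\le w$ trials, the tail is at any given point with probability at most $(u+1)^{-d/2}$, because $2^{-u}\binom{u}{\lfloor u/2\rfloor}\le(u+1)^{-1/2}$. Take $d\ge16(\omega+2)$. Separating the indices $u\le m^{1/8}$ from the others, we see that the expected number of old trials is at most

$$2\big(m^{1/8}+1+w\,m^{\omega+1-d/16}\big)=O(m^{1/8}).$$

Their contribution to (10) is $O(\alpha Lm^{1/8})=o(w\alpha)$.

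A trial is repeated with probability at most $2\eta_d$, where $\eta_d=\sum_{u\ge1}(u+1)^{-d/2}$. In such a trial, neither solution was simulated before the window. Given the free walk and its holding iterations, both unclipped errors are therefore centered normal, with standard deviations at most $2\alpha T$. The conditional mean of $R_t$ is thus at most $4\alpha'$. Repeated trials contribute at most $8\eta_d\alpha'w$ in absolute value.

In a fresh trial, $S_t$ is simulated for the first time. The solution $S_{t-1}$ has taken part in the preceding trial, in the intervening holding iterations, and in the present trial. Its visit count $J$ consequently satisfies $\mathbb P(J=j)=2^{1-j}$ for $j\ge2$.

Let $i,i'\in\{0,1,2\}$ be the residues modulo 3 of the first coordinates of $S_{t-1}$ and $S_t$. Given $i,i'$, and $J$, the difference of the unclipped errors is centered normal with variance $\alpha^2T^2(\rho_Ji^2+i'^2)$. Clipping changes its expected positive part by $o(\alpha T)$. Since $|1-e^{-u}-u|\le u^2/2$ for $u\ge0$, we obtain

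$$\mathbb E[R_t\mid\text{fresh},i,i',J]=\frac{\alpha'}{\sqrt{2\pi}}\sqrt{\rho_Ji^2+i'^2}+o(\alpha).$$

With $\rho=\rho_J$, the square root takes the following values.

| | $i=0$ | $i=1$ | $i=2$ |
|---|---|---|---|
| $D_t=+1$ | $1$ | $\sqrt{\rho+4}$ | $2\sqrt\rho$ |
| $D_t=-1$ | $2$ | $\sqrt\rho$ | $\sqrt{4\rho+1}$ |

The first row sum exceeds the second by $\Gamma(\rho)$. The residue $i$ performs a simple random walk on a triangle, so each of its values has probability within $2^{1-t}$ of $1/3$. Hence

$$\sum_{t\le w}\mathbb E[D_tR_t1_{\{t\text{ fresh}\}}]\ge\frac{\gamma(1-2\eta_d)}{6\sqrt{2\pi}}\,\alpha'w-o(w\alpha).$$

Since $\eta_d\to0$ as $d\to\infty$, we can choose $d$ so that $\gamma_0(1-2\eta_d)/16-8\eta_d\ge\gamma_0/20$. For large $m$, (10) then gives

$$\mathbb ED\le-\frac{\gamma_0\alpha w}{30(\omega+1)}. \tag{11}$$

By symmetry, the same drift toward the origin holds when $-m+w<x_j<-m/2$.

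*Step 4: Conclusion.* Apply Lemma 3 to the stopped process $\xi_j=|x_j|-m/2$, $j\le M$, with

$$\ell=m/2-w,\qquad s=3w,\qquad\beta=\frac{\gamma_0\alpha}{90(\omega+1)}.$$

Its hypotheses follow from (9), (11), and $w\alpha\to0$. For large $m$, we have $\ell\ge m/4$ and $Ms\le3(N+w)$. Adding the probability $1/m$ from Step 1 proves (a). $\blacksquare$

### 5.3 A Single Good Solution

**Proof of the lower bounds in Theorem 6.** Let $k=\lfloor\tau/2\rfloor$, $\Theta=\{0,\dots,k\}$, $\theta_0=0$, and $Q(x,y)=1/(2k)$ for $x\ne y$. In problem $i\in\{1,\dots,k\}$, let $f(i)=v=2T$ and $f=0$ elsewhere, with normal noise of variance $\sigma^2$. These problems belong to $\mathcal C(\tau)$, and success means returning $i$.

We use a standard change of measure (see, for example, Mannor and Tsitsiklis 2004). Consider any procedure limited to $B$ observations. Let $\mathbb P_0$ be its law when $f\equiv0$, and let $b_i$ be the expected number of observations at $i$ under $\mathbb P_0$. The relative entropy of $\mathbb P_0$ with respect to the law $\mathbb P_i$ in problem $i$ is $2b_i/r$. Pinsker's inequality gives

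$$2/3\le\mathbb P_i(\text{return }i)\le\mathbb P_0(\text{return }i)+\sqrt{b_i/r}.$$

Averaging over $i$ yields $2/3\le1/k+\sqrt{B/(kr)}$. Thus $B\ge cr\tau$.

In the same problems, either SA algorithm proposes $i$ within $N$ iterations with probability at most $N/(2k)$. Every successful choice of parameters therefore has $N\ge\tau/2$. With a constant sample size, at least $NK=Nr/\epsilon^2$ observations are used. In Sections 5.1 and 5.2, we have $\Lambda=O(\log m)$ and all nonoptimal values are at most $v-2T$. Success there requires simulating an optimal solution.

For Algorithm 1, apply Theorem 2 with $m=\lfloor\sqrt{\tau/300}\rfloor$. Since $N\ge m^2$, it gives

$$N\ge c\tau\exp\big(c\sqrt\tau\min\{\epsilon^2,1\}\big).$$

If $\epsilon\le1$, the inequality $e^x\ge x$ yields $NK\ge cr\tau^{3/2}$. If $\epsilon>1$, then $N$ alone exceeds $r\tau^{3/2}$ for large $\tau$.

For Algorithm 2, put $m=\lfloor\sqrt{\tau/2}\rfloor$. If $N>m^6$, then $N\ge r\tau^2$ for large $\tau$. Otherwise apply Theorem 4 with $\omega=6$. Here $\rho_j=1/j$, so $\gamma$ is an absolute constant. We obtain

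$$N\ge c\tau\exp\big(cm\min\{\epsilon,m^{-1/2}\}\big).$$

For large $\tau$, this is compatible with $N\le m^6$ only if $\epsilon<m^{-1/2}$. The inequality $e^x\ge x^2/2$ then gives $N\ge c\tau^2\epsilon^2$, and so $NK\ge cr\tau^2$. $\blacksquare$

## 6 CONCLUSION

In the setting of Theorem 6, the worst-case cost of noisy SA has exponent $3/2$ with fresh samples, exponent $2$ with continual averaging, and the optimal exponent $1$ when each solution is sampled only at its first encounter. This supports the suggestion of Prudius and Andradóttir (2005) that sample sizes should decrease. It also shows that a gradual decrease in fixed proportions does not remove the drift caused by averaging.

These are worst-case statements at a prescribed temperature. The noise level in the first two examples is chosen according to $K$, and the flat valley uses unequal variances and a large fixed dimension. On small feasible sets, averaging can be far better than fresh sampling, as Theorems 2 and 3(b) show. We have not determined its cost in two or three dimensions. Nor have we analyzed particular data-dependent sampling rules, or the dependent observations of steady-state simulation.
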